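# Implementing Communication Equilibria with Asynchronous Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

With enough players, asynchronous cheap talk can replace an asynchronous mediator. We ask what that mediator can achieve in the first place, given that it cannot tell a silent player from a slow one. For finite $n$-player Bayesian games and $1\le k+t<n$, we prove a revelation principle: every $(k,t)$-robust protocol, however long, has the same payoffs as one in which each player reports its type once and receives at most $k+t+1$ drafts of its action. This number is optimal if players can leave wills and $n\ge k+t+2$. The strongly robust payoffs form a polytope, which can be strictly smaller than its synchronous counterpart for every $n\ge3$.

We then determine which Boolean voting rules can be mediated asynchronously in every game, assuming $n\ge 3$, independent uniform votes, and unilateral deviations. With wills, they are exactly the unanimity and parity rules. Majority forces an error of $\Theta(1/\sqrt n)$, and rules with error $o(\log n/n)$ must approach unanimity or parity.

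## 1 Introduction

A committee with a trusted mediator can easily hold a secret ballot. The members send in their votes, and the mediator announces the majority. If a member sends nothing, the mediator enters a default vote for her, so refusing to vote gives her no new power.

That last step needs a deadline. In an asynchronous system, a missing vote may merely be slow. If the mediator waits for it, any member can block the decision. If the mediator goes on without it, an honest vote may be lost. If the mediator announces a provisional majority and later corrects it, everyone learns how the late member voted.

Work on mediators in game theory and distributed computing has mostly asked when they can be replaced by *cheap talk* among the players. The solution concept that we use is *$(k,t)$-robustness* [2], which allows for a coalition of $k$ rational players together with $t$ players who behave arbitrarily. Three known results are relevant here.

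- **K1.** In a synchronous system, a mediator needs only to collect the types and recommend actions. The resulting outcomes, the *communication equilibria*, form a polytope [9, 18].
- **K2.** A synchronous mediator can be replaced by cheap talk if $n>3k+3t$ [2]. This generalizes the four-player theorems of Bárány [4] and Forges [10].
- **K3.** An asynchronous mediator that uses boundedly many messages can be replaced by asynchronous cheap talk if $n>4k+4t$. This is due to Abraham, Dolev, Geffner, and Halpern [1] (ADGH from now on). Geffner and Halpern give a matching lower bound [12].

K1 and K2 together describe what synchronous cheap talk can achieve. K3 measures the cost of asynchrony in extra players, but its benchmark is a mediator that is already asynchronous. Here we ask what that mediator loses.

The answer depends on what happens to a player who waits forever. ADGH consider two conventions. In the *default-move approach*, the game specifies the player's move. In the *AH approach*, named after Aumann and Hart [3], the player leaves a "will" that chooses a move as a function of its entire history.

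We first prove an asynchronous analogue of K1 for both approaches. It suffices for the mediator to wait for $n-k-t$ reports, send a draft recommendation, and issue a new draft after each further report. This holds even if the original protocol runs forever. With wills, all $k+t+1$ drafts can be necessary. The example showing this also disproves, for the AH approach, ADGH's conjecture that mediators can be put in their *canonical form*.

It follows that the payoffs of strongly robust protocols form a polytope, over which one can optimize in polynomial time for fixed $k+t$. By K3, if $n>4k+4t$ and the game has rational data, this polytope is also the closure of the corresponding cheap-talk payoffs. For every $n\ge3$, we give a game in which a synchronous mediator is valuable, while every asynchronous equilibrium has the payoffs of no communication. Adding players therefore cannot remove this cost of asynchrony.

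We then return to voting, with independent uniform votes and unilateral deviations. Once the other votes are fixed, a Boolean rule becomes one of four functions of $x_i$: $0$, $1$, $x_i$, or $1-x_i$. With wills, the worst-case cost of asynchrony is the probability of the *third most likely* of these functions, maximized over $i$, up to constant factors and an exponentially small term. The cost is zero exactly for unanimity and parity rules. For rules far from these, the smallest possible cost is $\Theta(\log n/n)$.

Several ideas that we use come from earlier work. Having the mediator simulate the players is the classical proof of the revelation principle, and our consistency condition on drafts is that of multistage mechanisms [9, 19]. The additional difficulty here is that the simulation must reach the end of one infinite run, to read the wills, and then continue as though a missing player had only been late. Our lower bounds test information by bets, in the spirit of Blackwell [7].

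It is well known that a terminating asynchronous computation may have to omit honest inputs [5]. Leakage caused by non-simultaneous participation is studied in [15], and observable refusal to join a mechanism in [8]. The variables that we call vetoing and flipping appear in Shoham and Tennenholtz's classification of non-cooperatively computable functions [20]. The closest work is that of Geffner and Halpern [13], who characterize synchronous $k$-resilient outcomes and extend K3, for $t=0$, to sequential equilibrium. We know of no earlier revelation principle for Bayesian games in the ADGH model.

## 2 Definitions

**Games and outcomes:** The underlying game $\Gamma$ has players $[n]$, finite type sets $X_i$, finite action sets $A_i$, a prior on $X=\prod_iX_i$, and utilities $u_i:X\times A\to\mathbb R$, where $A=\prod_iA_i$. An *outcome* is a map $o:X\to\Delta(A)$. We write $u_i(o)$ for expected utility, and $u_i(o\mid x_K)$ for its value conditional on types $x_K$ of positive probability.

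**Asynchronous protocols:** The *parties* are the players and possibly a mediator. They communicate over private authenticated channels. A scheduler repeatedly gives some party a turn, first delivering some of that party's pending messages. It must deliver every message eventually and give every party infinitely many turns. It sees the traffic pattern, but not types, moves, or message contents.

A party's *local history* consists of its type, if any, its private random tape, and what it sent and received at each of its turns. A *protocol* $\sigma$ assigns each party a measurable strategy. It is a *cheap-talk protocol* if there is no mediator. We put no bound on the number of messages. By convention, each player takes a first turn before anything is delivered, and prescribed strategies do not send messages to oneself.

**Infinite play:** With the AH approach, a player's action is a measurable function of its infinite local history. With the default-move approach, player $i$ either chooses an action irrevocably at some turn, or is assigned an action $M_i(x_i)$ specified by the game. A player may keep talking after moving.

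**Adversaries:** ADGH show that deviating players and the scheduler can communicate through the traffic pattern [1, Section 6.1]. We therefore treat them as one entity. An *adversary for* $C\subseteq[n]$ controls the scheduler and the players in $C$, sees what they see, and may randomize.

Let $O_\sigma(C)$ be the set of outcomes that such adversaries can produce when everyone else follows $\sigma$. This set is convex and grows with $C$.

**Draft protocols:** Fix $1\le m<n$. An *arrival sequence* $\pi=(P_0;i_1,\dots,i_s)$ consists of a set $P_0$ of $n-m$ players, followed by $s\in\{0,\dots,m\}$ distinct other players. Let $P(\pi)$ be the set of all these players, and let $\pi_r=(P_0;i_1,\dots,i_r)$.

**Definition 2.1.** An *$m$-scheme* $D$ assigns to each $\pi$ and each $z\in X_{P(\pi)}$ a distribution $D(\cdot\mid\pi,z)$ on sequences of *drafts* $(b^0,\dots,b^s)$, where $b^r\in A_{P(\pi_r)}$. If $s\ge1$, the marginal of $(b^0,\dots,b^{s-1})$ must be $D(\cdot\mid\pi_{s-1},z_{P(\pi_{s-1})})$. With the default-move approach, we also require that once $b^r_j\ne M_j(z_j)$, all later drafts for $j$ equal $b^r_j$.

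With either approach, the $m$-schemes form a polytope. Each scheme $D$ defines a *draft protocol* $\sigma^D$:

- Each player sends its type to the mediator at its first turn.
- The mediator processes the first valid report of each player, in order of arrival. After $n-m$ reports it draws $b^0$. After each further report it draws the next draft from its conditional distribution. It sends $(r,b^r_j)$ to each $j$ who has reported.
- With the AH approach, $j$ plays the highest-numbered draft that it ever receives. With the default-move approach, $j$ moves as soon as it receives a draft other than $M_j(x_j)$.

In both cases $j$ ends up playing its last draft. The protocol uses at most $n(m+2)$ messages.

## 3 Solution concepts

**Robustness:** We use ADGH's notion in the following form.

**Definition 3.1.** A protocol $\sigma$ is *$(k,t)$-robust* if the following conditions hold.

- **(I)** For all $T$ with $1\le|T|\le t$, all $i\notin T$, all $x_T$, all $o\in O_\sigma(T)$, and all $o'\in O_\sigma(\emptyset)$,
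$$u_i(o\mid x_T)\ge u_i(o'\mid x_T).$$
- **(R)** For all disjoint $K,T$ with $1\le|K|\le k$ and $|T|\le t$, all $x_K$, all $o\in O_\sigma(K\cup T)$, and all $o'\in O_\sigma(T)$, some $i\in K$ has
$$u_i(o\mid x_K)\le u_i(o'\mid x_K).$$

It is *strongly* $(k,t)$-robust if (R) holds for every $i\in K$. An *asynchronous equilibrium* is a $(1,0)$-robust protocol.

ADGH initially use the same scheduler on both sides of these inequalities, and in (R) the same strategy for $T$. As they observe, this makes no difference [1, Section 6.1]. A deviator can send itself a message at its first turn, signaling the scheduler and $T$ to switch from one behavior to the other.

If $1\le k+t<n$, applying (R) or (I) to two elements of $O_\sigma(\emptyset)$ shows that $u_i(o)$ is constant on this set. We call these values the *payoffs* of $\sigma$.

**Synchronous mediation:** In a *communication equilibrium*, the players report their types simultaneously and the mediator recommends actions. No player can gain by misreporting, disobeying, or both. A missing report is treated as a fixed legal report.

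**The cost of a voting rule:** Let $f:\{0,1\}^n\to\{0,1\}$. An *$f$-game* has independent uniform binary types, utilities in $[0,1]$, and decision rules $\varphi_j:\{0,1\}^2\to A_j$. When a synchronous mediator announces $f$ of the reports, it must be an equilibrium to report truthfully and play $\varphi_j(x_j,f(x))$. With the default-move approach, the default moves are part of the $f$-game.

**Definition 3.2.** A protocol $\sigma$ is an *$\epsilon$-approximation* for an $f$-game if

1. under every $o\in O_\sigma(\emptyset)$, the action profile is $(\varphi_j(x_j,f(x)))_j$ with probability at least $1-\epsilon$, averaging over $x$; and
2. $u_j(o\mid x_j)\le u_j(o'\mid x_j)+\epsilon$ for all $j$, $x_j$, $o\in O_\sigma(\{j\})$, and $o'\in O_\sigma(\emptyset)$.

The *cost* of $f$ is the infimum of those $\epsilon$ for which every $f$-game has an $\epsilon$-approximation. We denote it by $\mathrm{cost}_{\rm AH}(f)$ or $\mathrm{cost}_{\rm def}(f)$, according to the approach.

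The protocol may depend on the game, including its utilities.

## 4 Main theorems: formal statements

Throughout, $m=k+t$ and $1\le m<n$. Our first result is the revelation principle.

**Theorem 4.1.** *With either approach, for every protocol $\sigma$ there is an $m$-scheme $D$ such that*
$$O_{\sigma^D}(C)\subseteq\overline{O_\sigma(C)}\qquad\text{whenever }|C|\le m.$$
*Consequently, for all priors and utilities, if $\sigma$ is (strongly) $(k,t)$-robust, then so is $\sigma^D$, with the same payoffs.*

With wills, the number of drafts cannot be reduced. To state this fully, recall that in ADGH's *canonical form*, whatever the adversary does, the mediator sends each player boundedly many messages. The last one says STOP, and the player moves on receiving it. ADGH conjecture that every robust mediator protocol can be implemented by a robust protocol of this form [1, Section 2].

**Theorem 4.2.** *Let $n\ge m+2$. With the AH approach, there are a game and a strongly $(k,t)$-robust protocol such that every $(k,t)$-robust protocol with the same payoffs*

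*(a) delivers at least $m+1$ messages to player 1 with positive probability, under some scheduler and with no deviations; and*

*(b) is not in canonical form.*

Theorem 4.1 yields a finite description of what can be achieved.

**Theorem 4.3.** *With either approach, the payoff vectors of strongly $(k,t)$-robust protocols form a possibly empty polytope $\mathcal P$. If the prior and utilities are rational, then:*

*(a) for fixed $m$, a rational linear function can be maximized over $\mathcal P$ in polynomial time, with $\Gamma$ given as a table;*

*(b) if $n>4m$, every rational point of $\mathcal P$ is attained by a strongly $(k,t)$-robust cheap-talk protocol, and $\mathcal P$ is the closure of the payoffs of such protocols.*

For $k=1$ and $t=0$, strong and ordinary robustness coincide. In this case, many communication equilibria survive with the AH approach. Suppose that one gives every type of every player at least its payoff in some fixed Bayesian Nash equilibrium. We can then draw the first draft from the Nash equilibrium and, independently, the second from the communication equilibrium. Without such a fallback, all the gains from mediation can disappear.

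**Theorem 4.4.** *For every $n\ge3$, there is a game that has a communication equilibrium with payoffs $(0,1,0,1,\dots,1)$, but in which, with either approach, every asynchronous equilibrium has payoffs $(\frac13,\frac23,0,\frac23,\dots,\frac23)$. These are the equilibrium payoffs without communication.*

We now turn to voting rules. Fix $i$ and write $x=(x_i,v)$. The *pattern* of $v$ in direction $i$ is
$$f(0,v)f(1,v)\in\{00,01,10,11\}.$$
Call $v$ *pivotal* if its pattern is $01$ or $10$. The probability of this event is the *influence* $\mathrm{Inf}_i(f)$. Let $\delta_i(f)$ be the third largest of the four pattern probabilities, and let $\delta(f)=\max_i\delta_i(f)$.

A *parity rule* is the XOR of a set of variables, or its negation. A *unanimity rule* is a conjunction of literals, or its negation. Both classes include the constants.

**Theorem 4.5.** *Let $n\ge3$ and $f:\{0,1\}^n\to\{0,1\}$.*

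*(a) With the AH approach, every $f$-game has a $2\delta(f)$-approximation.*

*(b) If $\delta(f)\ge2^{-(n-1)/18}$, then $\mathrm{cost}_{\rm AH}(f)\ge\delta(f)/92$.*

*(c) $\mathrm{cost}_{\rm AH}(f)=0$ if and only if $f$ is a parity rule or a unanimity rule.*

**Corollary 4.6.** *With the AH approach:*

*(a) Majority on an odd number $n$ of votes has cost $\Theta(1/\sqrt n)$.*

*(b) If rules $f_n$ on $n$ votes have cost $o(\log n/n)$, then $f_n$ agrees with some parity or unanimity rule on a $1-o(1)$ fraction of inputs.*

*(c) There are rules of cost $O(\log n/n)$ that agree with every parity or unanimity rule on only a $\frac12+o(1)$ fraction of inputs.*

Without wills, only the constant rules have cost zero.

**Theorem 4.7.** *For $n\ge3$,*
$$\tfrac14\max_i\mathrm{Inf}_i(f)\le\mathrm{cost}_{\rm def}(f)\le2\max_i\mathrm{Inf}_i(f).$$

## 5 Policies and staged runs

Against a draft protocol, an adversary has essentially finitely many options. Let $|C|\le m$. A *policy* $\alpha$ for $C$ is a deterministic rule that knows $x_C$ and acts as follows.

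- It chooses $P_0$ and the reports of the players in $C\cap P_0$.
- After each draft, it sees the components addressed to $C$. It then either names the next player to arrive, choosing that player's report if the player is in $C$, or stops.
- It may stop only when everyone outside $C$ has arrived. On stopping, it chooses the actions of $C$.

Players outside $C$ report truthfully and play their last drafts. Let $o(D,\alpha)$ be the resulting outcome.

**Lemma 5.1.** *For fixed $\alpha$, the outcome $o(D,\alpha)$ is linear in $D$. The set $O_{\sigma^D}(C)$ is the convex hull of the outcomes $o(D,\alpha)$, over the finitely many policies for $C$.*

*Proof.* The probability of $a$ given $x$ is a sum of entries $D(b^0,\dots,b^s\mid\pi,z)$. The sum ranges over the complete plays that are consistent with $\alpha$ and $x$ and that result in $a$. This range does not depend on $D$, which proves linearity.

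An adversary can carry out any policy, and hence any mixture of policies. Conversely, fix an adversary's random tape. The traffic in $\sigma^D$ is determined by the adversary's own choices, so its only other information is $x_C$ and the drafts sent to $C$. This information determines whether another report is processed, whose it is, the reports of $C$, and finally the actions of $C$. All reports from outside $C$ are eventually processed, and all drafts are delivered. So each tape gives a policy, and we average over tapes. ∎

Next we define runs of an arbitrary protocol $\sigma$ that imitate arrival sequences. In a *sweep* of $P\subseteq[n]$, the mediator, if any, and the members of $P$ each take one turn, in a fixed order. Each receives, in a fixed order, all its pending messages from the mediator and from $P$.

Let $\pi=(P_0;i_1,\dots,i_s)$ and $z\in X_{P(\pi)}$, and suppose that positive integers $L(\pi_0),\dots,L(\pi_{s-1})$ have been chosen. In the *staged run* $R(\pi,z)$, the players in $P(\pi)$ follow $\sigma$ with types $z$. After their first turns, there are $L(\pi_0)$ sweeps of $P(\pi_0)$, then $L(\pi_1)$ sweeps of $P(\pi_1)$, and so on. Finally, $P(\pi)$ is swept forever. We call the sweeps of $P(\pi_r)$ *stage $r$*.

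Up to the end of stage $r$, the histories of the players in $P(\pi_r)$ depend only on $\pi_r$, on $z_{P(\pi_r)}$, and on the random tapes. They do not depend on who arrives later, or on whether anyone does.

## 6 Proofs of the main theorems

### 6.1 Proof of Theorem 4.1

Fix $\eta>0$. We make each stage long enough that the wills can be predicted with error at most $\eta$.

We choose $L(\pi)$ by induction on the length of $\pi$. Once $L$ is defined on the proper prefixes of $\pi$, the runs $R(\pi,z)$ are defined. Let $W_j^{\pi,z}$ be the action of $j\in P(\pi)$ in $R(\pi,z)$. We claim that there are an integer $L(\pi)$ and functions $g_j^\pi$ of $j$'s local history after $L(\pi)$ sweeps of the last stage such that, in $R(\pi,z)$,
$$\Pr[g_j^\pi\ne W_j^{\pi,z}]\le\eta\qquad\text{for all } j\in P(\pi)\text{ and all }z.\tag{1}$$

With the AH approach, draw $z$ uniformly. Player $j$'s action takes finitely many values and is measurable with respect to its infinite history. By Lévy's zero–one law, its most likely value given the history after $\ell$ sweeps is wrong with probability tending to zero. Choose $\ell$ so that this probability is at most $\eta/|X|$ for every $j$. This gives (1).

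With the default-move approach, let $g_j^\pi$ be the move that $j$ has made so far, or $M_j(z_j)$ if there is none. This is eventually equal to $W_j^{\pi,z}$ on every run, so again (1) holds for large $L(\pi)$.

Define a scheme $D_\eta$ as follows. Given $\pi$ and $z$, draw the tapes, simulate $R(\pi,z)$, and let $b_j^r$ be the value of $g_j^{\pi_r}$. The last paragraph of Section 5 gives the marginal condition in Definition 2.1. With the default-move approach, the additional condition holds because moves are irrevocable.

Given a policy $\alpha$ for $C$, we construct an adversary against $\sigma$. It schedules a staged run, letting $\alpha$ choose the arrivals.

- A member of $C$ is silent toward the parties outside $C$ until it arrives. It then simulates its prescribed strategy from the first turn, using a fresh tape and the type that $\alpha$ reports for it.
- After $L(\pi_r)$ sweeps of stage $r$, the adversary evaluates $g_j^{\pi_r}$ for $j\in C\cap P(\pi_r)$ and gives these values to $\alpha$. It can do so because each $g_j^{\pi_r}$ depends only on $j$'s own history.
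- If $\alpha$ names another player, the next stage begins. If $\alpha$ stops, the current stage continues forever, and $C$ plays the actions that $\alpha$ chose.

Members of $C$ who never arrive are given turns and receive their messages, but ignore them. Everyone outside $C$ arrives after finitely many sweeps. So this is a legal schedule.

Couple this execution with the play of $\alpha$ against $D_\eta$ by using the same tapes. Both produce the same final $\pi$ and $z$ and the same actions for $C$. A player $j\notin C$ plays $W_j^{\pi,z}$ in one and $g_j^\pi$ in the other.

Although $\pi$ and $z$ are chosen adaptively, we can take a union bound in (1) over all triples $(\pi,z,j)$. Their number $N$ does not depend on $\eta$. Thus some element of $O_\sigma(C)$ is within total variation distance $N\eta$ of $o(D_\eta,\alpha)$ at every $x$.

By compactness, $D_\eta$ converges to a scheme $D$ along some sequence $\eta\to0$. By linearity, $o(D,\alpha)\in\overline{O_\sigma(C)}$ for all $C$ and $\alpha$. This set is convex, so Lemma 5.1 gives the required inclusion.

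Each instance of (I) or (R) is a closed condition on the pair $(o,o')$. So it passes to closures, and then to subsets. The payoffs are unchanged because they are constant on $\overline{O_\sigma(\emptyset)}$. ∎

The conditions of Definition 3.2 are also closed. Hence, if an $f$-game has an $\epsilon$-approximation, it has one that is a draft protocol with $m=1$.

### 6.2 Proof of Theorem 4.2

Types are independent uniform bits, and each player's action is a vector in $\{0,1\}^n$. Say that there is a *failure* if more than $m$ players choose vectors at Hamming distance more than $m$ from $x$. If $k=0$, everyone gets 0 on a failure and 1 otherwise. If $k\ge1$, everyone gets 1 on a failure and 0 otherwise.

Consider the scheme that recommends to everyone the vector of reports so far, padded with zeros. The last draft is correct outside $C$, so no adversary with $|C|\le m$ can cause a failure. This protocol is therefore strongly $(k,t)$-robust.

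Let $\sigma$ be a $(k,t)$-robust protocol with the same payoffs. By (I) if $k=0$, and by (R) otherwise, no adversary with $|C|=m$ causes a failure with positive probability.

We claim that in every staged run $R(\pi,z)$ with $1\in P(\pi)$, player 1's action almost surely agrees with $z$ on $P(\pi)$. Suppose instead that, with positive probability, player 1 plays a vector $a$ with $a_\ell\ne z_\ell$ for some $\ell\in P(\pi)$. Since $n\ge m+2$, there is a set $C$ of size $m$ that contains $[n]\setminus P(\pi)$ and contains neither 1 nor $\ell$.

Let the adversary for $C$ schedule $R(\pi,z)$. Members of $C\cap P(\pi)$ pretend to have the types given by $z$, and all members of $C$ play $a$. Consider the true type profile that agrees with $z$ outside $C$ and differs from $a$ throughout $C$. Its distance from $a$ is at least $m+1$. With positive probability, $m+1$ players play $a$, which is a failure. This proves the claim.

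For (a), fix an arrival sequence $\pi$ that includes all players and has $1\in P_0$. Compare two runs $R(\pi_0,z)$ with the same tapes that differ only in the type of one member of $P_0\setminus\{1\}$. By the claim, player 1 almost surely acts differently in them, so it receives a message in at least one. We can thus fix $z$ and $L(\pi_0)$ so that, with positive probability, player 1 receives a message in stage 0.

Suppose that, with positive probability, player 1 has received at least $r$ messages by the end of stage $r-1$. Compare the two infinite continuations in which $i_r$ arrives with type 0 and with type 1. Player 1 almost surely acts differently in them, so it receives another message in at least one. For a suitable type of $i_r$ and a large enough $L(\pi_r)$, it therefore has positive probability of receiving $r+1$ messages by the end of stage $r$. When $r=m$, everyone has arrived, and the run is a legal execution with no deviations.

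For (b), take the run $R(\pi_0,z)$ chosen above. It arises when the players outside $P_0$ are silent deviators. In canonical form, whenever player 1 receives a message, it eventually receives STOP and moves. Choose $L(\pi_0)$ so that this happens in stage 0 with positive probability. That move does not depend on the type of $i_1$, contradicting the claim for $\pi_1$. ∎

### 6.3 Proof of Theorem 4.3

By Lemma 5.1, $\sigma^D$ is strongly robust if and only if (I) and the strong form of (R) hold for all pairs $o=o(D,\alpha)$ and $o'=o(D,\alpha')$. These are finitely many linear inequalities in $D$, so they define a polytope of schemes. The payoffs are linear in $D$. By Theorem 4.1, the image of this polytope is $\mathcal P$.

For (a), if $m$ is fixed, then $D$ has polynomially many coordinates, and there are polynomially many choices of $K$, $T$, $i$, and conditioning types. For each choice, we find a most violated inequality by optimizing its two sides separately over policies. Each optimization is a one-person decision problem with perfect recall on a tree of polynomial size, which backward induction solves. This is the separation method of Koller and Megiddo [17]. The coefficients have polynomial bit length, so the ellipsoid method [14] turns polynomial-time separation into polynomial-time optimization.

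For (b), we use the following result [1, Theorem 4.1]; see also [11], and [13] for the sampling of rational probabilities.

> If $n>4k+4t$, then, with either approach, a strongly $(k,t)$-robust mediator protocol that has boundedly many messages and a mediator given by a finite circuit is implemented by a strongly $(k,t)$-robust cheap-talk protocol.

A rational point of $\mathcal P$ is the image of a rational scheme. Its draft protocol has at most $n(m+2)$ messages and a finite-state mediator, so the result applies. Rational points are dense in a rational polytope. Conversely, cheap-talk protocols are protocols, so their payoffs lie in $\mathcal P$. ∎

### 6.4 Proof of Theorem 4.4

Only players 1 and 3 have private information. Their types $x_1\in\{-1,1\}$ and $x_3\in\mathbb Z_3$ are independent and uniform. Only player 2 has a choice of action. It picks $y\in\mathbb Z_3$ and a *bet* $\beta$, which is either 0 or one of the functions $\pm\beta_c$, where
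$$\beta_c(x)=x_1\left(\mathbf 1[x_1+x_3\equiv c \bmod 3]-\tfrac13\right),\qquad c\in\mathbb Z_3.$$
The utilities are
$$u_1=\mathbf 1[y=x_3],\qquad u_2=\mathbf 1[y\ne x_3]+\beta(x),\qquad u_3=-\beta(x),$$
and $u_j=\mathbf 1[y\ne x_3]$ for $j\ge4$.

A synchronous mediator recommends $y=x_1+x_3 \bmod 3$ and no bet. Players 1 and 3 get 0 whatever they report. Given $y$, the sign $x_1$ is uniform, so every bet has mean zero. This is a communication equilibrium with the stated payoffs. Without communication, a fixed $y$ and no bet is an equilibrium with the other stated payoffs.

Now take an asynchronous equilibrium with payoffs $U_j$. By Theorem 4.1, we may assume that it is a draft protocol with $m=1$. If player 3 always reports 0, then $x_3$ is independent of the pair consisting of $x_1$ and player 2's action. The bet then has mean zero, so $U_3\ge0$.

Let player 1 arrive last, and let $b$ be the value of $y$ in player 2's first draft. The pair $(b,x_3)$ is independent of $x_1$. Fix $c,d\in\mathbb Z_3$. Player 2 can keep its final $y$, but bet $\pm\beta_c$ if $b=d$ and make no bet otherwise. The prescribed bet has mean $-U_3$, so equilibrium requires
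$$\pm\,\mathbb E\big[\beta_c(x)\mathbf 1[b=d]\big]+U_3\le0.$$
Hence $U_3=0$ and
$$0=2\,\mathbb E\big[\beta_c(x)\mathbf 1[b=d]\big]=\Pr[x_3=c-1,\,b=d]-\Pr[x_3=c+1,\,b=d].$$

This holds for all $c$ and $d$, so $b$ is independent of $x_3$. Player 1 therefore gets $\frac13$ by staying silent, and $U_1\ge\frac13$. Player 2 gets $\frac23$ from a fixed $y$, so $U_2\ge\frac23$. Since $U_1+U_2+U_3=1$, both bounds are equalities, and $U_j=1-U_1=\frac23$ for $j\ge4$. ∎

### 6.5 Proof of Theorem 4.5

Write $\delta=\delta(f)$.

**Part (a).** When $i$ arrives last, the first draft for $j$ is $\varphi_j(x_j,b)$, for a common bit $b$. The second draft is $\varphi_j(x_j,f(x))$. So without deviations the outcome is exactly right.

The choice of $b$ depends on the two most likely patterns in direction $i$. The other two have total probability at most $2\delta$.

- If they are $00$ and $11$, let $b=f(0,v)$.
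- If they are $01$ and $10$, let $b$ be a fair coin.
- Otherwise, they have a common value $c$ in some position $z$. Let $b=c$.

Suppose that $i$ stays silent. Except with probability $2\delta$, the bit $b$ can be coupled to equal the result of a report by $i$: respectively 0, a random bit, or $z$. So silence gains at most $2\delta$. If $i$ does report last, it has seen nothing beforehand and gains nothing.

A player $j\ne i$ learns at most $b$ beyond what it learns synchronously. In the last two cases, $b$ is independent of the types. In the first case, $b$ equals the final result unless $x_i=1$ and the reported $v$ is pivotal. Fixing $j$'s report at most doubles the probability that $v$ is pivotal, so this event has probability at most $2\delta$. Thus $j$ also gains at most $2\delta$.

**A test game.** For the lower bounds, fix $i$ and let $\epsilon=\mathrm{cost}_{\rm AH}(f)$. Let $G$ be the set of functions $\gamma(v,y_{-i})$ with values in $[-1,1]$, where $v,y_{-i}\in\{0,1\}^{n-1}$, such that
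$$\sum_{v:\,f(z,v)=y}\gamma(v,(y,\dots,y))=0\qquad\text{for all }z,y\in\{0,1\}.$$
For $j\ne i$, let $B_j$ be the set of functions $\beta:\{0,1\}^n\to[-1,1]$ with $\mathbb E[\beta\mid x_j,f(x)]=0$. These sets are polytopes, symmetric about zero.

**Lemma 6.1.** *There are random bits $b=(b_j)_{j\ne i}$, jointly distributed with the uniform profile $x=(x_i,v)$, such that $(v,b)$ is independent of $x_i$ and*
$$|\mathbb E\,\gamma(v,b)|\le3\epsilon\qquad\text{for all }\gamma\in G,\tag{2}$$
$$|\mathbb E[\beta(x)b_j]|\le5\epsilon\qquad\text{for all }j\ne i\text{ and }\beta\in B_j.\tag{3}$$

*Proof.* Consider the game in which each player $j$ chooses a bit $y_j$ and a bet. Player $i$'s bet $\gamma$ is 0 or a vertex of $G$. For $j\ne i$, the bet $\beta$ is 0 or a vertex of $B_j$. The utilities are
$$u_i=\frac{1+\gamma(v,y_{-i})}2,\qquad u_j=\mathbf 1[y_i=f(x)]\,\frac{1+\beta(x)}2.$$
The decision rules repeat the announced result and bet 0, giving everyone $\frac12$.

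By the definition of $G$, player $i$ gets $\frac12$ whatever it reports and bets. Suppose that $j\ne i$ makes any report and bets $\beta_y$ on hearing $y$. Since $y_i=y$, its utility is at most $(1+\beta_{f(x)}(x))/2$, which has mean $\frac12$ given $x_j$. So this is an $f$-game.

For $\epsilon'>\epsilon$, take an $\epsilon'$-approximation that is a draft protocol with $m=1$. Let $i$ arrive last, and let $b_j$ be the bit in $j$'s first draft. Without deviations, each player gets at most $\frac12+\frac12\epsilon'$. So no unilateral deviation yields more than $\frac12+\frac32\epsilon'$.

If $i$ stays silent and bets $\gamma$, it gets $\frac12+\frac12\mathbb E\,\gamma(v,b)$. If $j$ bets $\beta$ when $b_j=1$ and 0 otherwise, it gets at least $\frac12+\frac12\mathbb E[\beta(x)b_j]-\epsilon'$. By convexity and symmetry, (2) and (3) hold with $\epsilon'$ in place of $\epsilon$. Now let $\epsilon'\downarrow\epsilon$ and take a limit of the distributions of $(v,b)$. ∎

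Inequality (3) limits how much the first draft can reveal. The next lemma shows that (2) forces it to reveal something if three patterns occur. Call two distinct patterns *adjacent* unless they are $00$ and $11$.

**Lemma 6.2.** *Fix $j\ne i$ and three distinct patterns. For each of these patterns $\tau$, let $S_\tau$ be a set of profiles $v$ with pattern $\tau$ and $\Pr[S_\tau]\ge w>0$. Let $p_\tau=\Pr[b_j=1\mid v\in S_\tau]$. If $|p_\tau-p_{\tau'}|\le\theta$ whenever $\tau$ and $\tau'$ are adjacent, then $w(1-2\theta)\le3\epsilon$.*

*Proof.* Let $e_\tau(v)=w\,\mathbf 1[v\in S_\tau]/\Pr[S_\tau]$. These functions take values in $[0,1]$, have disjoint supports, and have mean $w$.

Suppose that the patterns are $00$, $11$, and a pivotal pattern $\tau$. Take
$$\gamma=y_je_{00}+(1-y_j)e_{11}.$$
This vanishes whenever $y_j=f(z,v)$ for some $z$, so $\gamma\in G$. Moreover,
$$\mathbb E\,\gamma(v,b)=w\big(1+(p_{00}-p_\tau)+(p_\tau-p_{11})\big)\ge w(1-2\theta).$$

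Suppose that the patterns are $00$, $01$, and $10$. Take
$$\gamma=(1-y_j)(e_{01}+e_{10})+(2y_j-1)e_{00}.$$
In the sum defining $G$, all terms vanish when $y=1$. When $y=0$, the sum includes $S_{00}$ and exactly one of $S_{01}$ and $S_{10}$, and their contributions cancel. So $\gamma\in G$, and
$$\mathbb E\,\gamma(v,b)=w\big(1+(p_{00}-p_{01})+(p_{00}-p_{10})\big)\ge w(1-2\theta).$$

The remaining case follows by exchanging the results 0 and 1. Now apply (2). ∎

**Part (b).** Choose $i$ with $\delta_i(f)=\delta$, and consider the three most likely patterns. We first find $j\ne i$ such that, conditional on each of them, $v_j=1$ with probability at least $\frac14$.

Conditional on one of these patterns, $v$ has entropy at least $n-1-\log_2(1/\delta)$. A bit that equals 1 with probability below $\frac14$ has entropy below $\frac56$. By subadditivity, fewer than $6\log_2(1/\delta)$ coordinates are of this kind. The three patterns together exclude fewer than $18\log_2(1/\delta)\le n-1$ coordinates, so a suitable $j$ exists.

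Let $S_\tau$ consist of the profiles with pattern $\tau$ and $v_j=1$, and put $w=\delta/4$. If $\tau$ and $\tau'$ are adjacent, some position $z$ of $\tau$ and some position $z'$ of $\tau'$ hold the same value $y$. With $e_\tau$ as above, let
$$\beta(x)=\mathbf 1[x_i=z]\,e_\tau(v)-\mathbf 1[x_i=z']\,e_{\tau'}(v).$$
This function has mean zero and is supported on $\{x_j=1,\ f(x)=y\}$, so it lies in $B_j$. Since $\mathbb E[\beta(x)b_j]=\frac w2(p_\tau-p_{\tau'})$, inequality (3) lets us take $\theta=10\epsilon/w$ in Lemma 6.2. Hence $w\le23\epsilon$, that is, $\delta\le92\epsilon$.

**Part (c).** Parity and unanimity rules have $\delta=0$, so they have cost zero by part (a).

Conversely, suppose that $\epsilon=0$, and fix $i$. The indicator that the coordinates of $y_{-i}$ are not all equal lies in $G$. By (2), the bits $b_j$ are therefore almost surely equal. Let $p(v)$ be the probability, given $v$, that they equal 1. Write $\bar v$ for the bitwise complement of $v$. We need two facts.

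- *If $v$ has pattern $cc$, then $p(v)=c$.* The indicator that the profile is $v$ and $y_j\ne c$ lies in $G$, so this follows from (2).
- *If $v$ is pivotal, then $p$ is constant outside $\{\bar v\}$.* Any $v'\ne\bar v$ agrees with $v$ in some coordinate $j$. Choose $z$ with $f(z,v)=f(0,v')$. Then $\mathbf 1[x=(z,v)]-\mathbf 1[x=(0,v')]$ lies in $B_j$, and (3) gives $p(v)=p(v')$.

There are at least four profiles $v$. So if two of them are pivotal, $p$ is constant everywhere. Lemma 6.2 with $\theta=0$ then shows:

$(*)$ *A direction with at least two pivotal profiles has at most two patterns.*

Suppose that direction $i$ has at least three patterns. By $(*)$, exactly one profile $v$ is pivotal, so both $00$ and $11$ occur. By the two facts, all profiles other than $v$ and $\bar v$ have the same pattern $cc$, and $\bar v$ has the opposite one. Thus $f$ equals $1-c$ at exactly three points: $(0,\bar v)$, $(1,\bar v)$, and $(z,v)$ for some $z$.

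Take any direction $i'\ne i$. Since $n\ge3$, flipping coordinate $i'$ of any of these points changes $f$. So direction $i'$ has exactly three pivotal profiles. Both $01$ and $10$ occur, because $v_{i'}\ne\bar v_{i'}$. A third pattern occurs because $2^{n-1}>3$. This contradicts $(*)$.

Every direction therefore has at most two patterns. So each variable is *irrelevant*, or *flipping* (changing it always changes $f$), or *vetoing* (one of its values makes $f$ constant).

If no variable is vetoing, then $f$ is a parity rule. If some variable is vetoing, then no other variable is flipping. Vetoes by different variables force the same result, since they can be used together. All remaining variables are irrelevant, so $f$ is a unanimity rule. ∎

### 6.6 Proof of Corollary 4.6

For majority, pattern $10$ never occurs, pattern $01$ has probability $\Theta(1/\sqrt n)$, and $00$ and $11$ are equally likely. So $\delta=\Theta(1/\sqrt n)$, and Theorem 4.5 gives (a).

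For (b), we use the theorem of Kahn, Kalai, and Linial [16]: every $g:\{0,1\}^n\to\{0,1\}$ has a variable of influence $\Omega(\mathrm{Var}(g)\log n/n)$. In particular, if all influences are $o(\log n/n)$, then $g$ is within $o(1)$ of a constant.

Write $f=f_n$. By Theorem 4.5(b), $\delta=\delta(f)=o(\log n/n)$. Let $V$ be the set of those $i$ for which there are bits $z_i,c_i$ with $\Pr[f(z_i,v)\ne c_i]\le2\delta$. By the three cases in the proof of Theorem 4.5(a), each variable outside $V$ has influence at most $2\delta$ or at least $1-2\delta$.

If $V$ is empty, take the XOR of $f$ with all the variables of large influence. Every influence of the resulting function is at most $2\delta$. So it is nearly constant, and $f$ is nearly a parity rule.

Suppose that $V$ is nonempty. For large $n$, all the $c_i$ equal a common value $c$, because two half-cubes $\{x_i=z_i\}$ intersect in measure $\frac14>2\delta$. Choose integers $r\to\infty$ with $r\le\log n$ and $2^r\delta=o(\log n/n)$. Take $V'\subseteq V$ of size $\min(r,|V|)$, and let
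$$Q=\{x:x_i\ne z_i\text{ for all }i\in V'\}.$$
Outside $Q$, we have $f=c$ except on a set of measure at most $r\delta=o(1)$. If $|V|\ge r$, then $Q$ has measure $o(1)$, so $f$ is nearly constant.

Otherwise $V'=V$. Since $f$ is nearly constant on a half-cube, each variable outside $V$ has influence at most $\frac12+2\delta$, and hence at most $2\delta$. The restriction of $f$ to $Q$ has at least $n-r$ variables, each of influence at most $2^{r+1}\delta$. It is therefore nearly constant, so $f$ is nearly a unanimity rule.

For (c), take the tribes functions of Ben-Or and Linial [6]. They have mean $\frac12+o(1)$ and influences $O(\log n/n)$. Since $\delta_i\le\mathrm{Inf}_i$, their cost is $O(\log n/n)$. In $\pm1$ notation, $|\hat f(S)|\le\mathrm{Inf}_i(f)$ for $i\in S$, so all their Fourier coefficients are uniformly $o(1)$. A parity or unanimity rule has Fourier $\ell_1$-norm at most 3, so its correlation with tribes is $o(1)$. ∎

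### 6.7 Proof of Theorem 4.7

Let $I=\max_i\mathrm{Inf}_i(f)$. For the upper bound, when $i$ arrives last, let every draft for every player $j$ be $\varphi_j(x_j,f(0,v))$. Drafts never change, so this is a scheme for the default-move approach.

With any one player's report fixed, $f(0,v)$ differs from the synchronous result with probability at most $I$. Silence by $i$ affects the others in the same way as reporting 0. So following the protocol yields at least the synchronous payoff minus $I$, and deviating yields at most that payoff plus $I$. This is a $2I$-approximation.

For the lower bound, fix $i$ and $j\ne i$. Give $j$ the actions $0$, $1$, and $\bot$, with default move $\bot$ and decision rule $\varphi_j(x_j,y)=y$. Every other player has a single action. Let $u_i=\mathbf 1[a_j=\bot]$, and let all other utilities be zero. This is an $f$-game.

Take an $\epsilon$-approximation that is a draft protocol with $m=1$, and let $i$ arrive last. Player $i$'s payoff is at most $\epsilon$, so silence yields at most $2\epsilon$. Hence $j$'s first draft is $\bot$ with probability at most $2\epsilon$.

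Any other first draft is final. It is chosen without $x_i$, so it is wrong with probability $\frac12$ when $v$ is pivotal. Therefore $\epsilon\ge\frac12(\mathrm{Inf}_i(f)-2\epsilon)$, which gives $\epsilon\ge\frac14\mathrm{Inf}_i(f)$. ∎
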